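# Almost-Linear Query Sampling for Strongly Rayleigh Measures and Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a strongly Rayleigh measure on $N$ elements can be sampled from a starting set $S_0$ with $(|S_0|+1)N^{1+o(1)}$ evaluations of its weights, provided that adding one element to $S_0$ multiplies the weight by at most $\exp(N^{o(1)})$. For $|S_0|\le N/2$ this is optimal up to the factor $N^{o(1)}$. For measures that charge the empty set, such as $L$-ensembles, it lowers the known quadratic bound to an almost linear one.

## 1 Introduction

A distribution over subsets is often specified by a rule that computes the weight of any given set. The cost of sampling is then the number of times this rule is applied. We study this cost for *strongly Rayleigh (SR) measures*, the class of negatively dependent distributions introduced by Borcea, Brändén and Liggett [8].

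Li, Jegelka and Sra [14] gave a Markov chain for arbitrary SR measures that needs one new weight per step. Started at $S_0$, it comes within distance $\varepsilon$ of the target $\pi$ after

$$2N^2\Big(\log\tbinom{N}{|S_0|}+\log\pi(S_0)^{-1}+\log\varepsilon^{-1}\Big)\tag{1.1}$$

steps. Later work reduced the number of evaluations to $O(N^2\log(N/\varepsilon))$ [4], but kept the factor $N^2$. Two families of examples help to explain when this factor can be avoided.

**Determinantal point processes.** A positive semidefinite matrix $L$ defines the SR measure $\pi(S)\propto\det L_S$, a determinantal point process (DPP) also called an $L$-ensemble. Its samples may have size $N/2$, but sets of all smaller sizes have positive weight too. These weights carry information even when they are tiny.

**Homogeneous measures.** Random spanning trees, and Bernoulli variables conditioned on their sum, live on sets of one size. Evaluating a set of any other size reveals nothing.

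**Contributions.** Let

$$\kappa=\max\Big\{1,\ \max_{j\notin S_0}\frac{\pi(S_0\cup\{j\})}{\pi(S_0)}\Big\},\qquad \Lambda=2+\log\frac{N\kappa}{\varepsilon}.\tag{1.2}$$

We give a sampler for every SR measure that uses

$$(|S_0|+1)\,N\,\Lambda^{O(1)}\exp\big(O(\sqrt{\log N\log\Lambda})\big)$$

evaluations. The size of the sample does not enter the bound. For $S_0=\emptyset$ and $\log(\kappa/\varepsilon)=N^{o(1)}$, the cost is $N^{1+o(1)}$. To our knowledge, all earlier bounds are at least quadratic once $\kappa\ge N$ and the samples have linear size. A simple lower bound shows that the factor $(|S_0|+1)N$ is necessary for $|S_0|\le N/2$.

The main new tool is an estimator that bounds all marginal probabilities, including very small ones, from a few samples of damped versions of the measure. It makes an efficient recursion possible.

## 2 Sampling Strongly Rayleigh Distributions with Few Queries

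A probability measure $\mu$ on the subsets of a finite set $W$ is SR if its generating polynomial

$$g_\mu(z)=\sum_{S\subseteq W}\mu(S)\prod_{j\in S}z_j$$

has no zero whose coordinates all lie in the open upper half-plane. We write $X$ for a random set with law $\mu$, $X_j$ for the indicator of $j\in X$, and $p_j=\mathbb E X_j$. We abbreviate $S\cup\{j\}$ and $S\setminus\{j\}$ to $S+j$ and $S-j$.

Applying a *field* $z>0$ means multiplying $\mu(S)$ by $\prod_{j\in S}z_j$ and normalizing. In particular, we put $\mu_t(S)\propto e^{t|S|}\mu(S)$ and denote the marginals of $\mu_t$ by $p_j(t)$.

For $n=|W|$, the *symmetric homogenization* $\mu_{sh}$ is obtained by adding $n$ shadow elements to the ground set and padding $X$ with $n-|X|$ uniformly chosen shadows.

**Query model.** A *query* returns $\pi(S)$ up to a fixed unknown factor. The sampler is given a set $S_0$ with $\pi(S_0)>0$, and must return a set whose law is within total variation distance $\varepsilon$ of $\pi$. Only queries are counted. Computing $\kappa$ takes at most $N+1$ of them. We write $D(\cdot\|\cdot)$ for relative entropy.

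**Earlier samplers.** The bound (1.1) comes from applying the exchange chain of Anari, Oveis Gharan and Rezaei [6], whose analysis builds on Feder and Mihail [12], to $\pi_{sh}$. Hermon and Salez [13] made the dependence on the starting probability doubly logarithmic.

The *down-up walk* for a $k$-homogeneous measure drops a uniform element and draws its replacement from the conditional law. Cryan, Guo and Mousa [11] proved that it contracts entropy. Anari, Liu, Oveis Gharan, Vinzant and Vuong [4] showed that it mixes in $O(k\log(k/\varepsilon))$ steps from any start. A step costs $O(N)$ queries, so on $\pi_{sh}$ the total is $O(N^2\log(N/\varepsilon))$.

Domain sparsification [1, 5] shrinks the ground set to $\tilde O(k)$ elements. Combined with the down-up walk, it uses $\tilde O(Nk)$ queries for the first sample and $\tilde O(k^2)$ for each later one. Finally, Chen, Chen, Chen, Yin and Zhang [9] proved that single-site Glauber dynamics for an $L$-ensemble mixes in $O(\kappa N\log N)$ steps, where $\kappa=\max\{1,\max_jL_{jj}\}$.

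**Results we use.**

- **(P1)** SR measures are closed under fields, projections, complementation, conditioning on the values of coordinates, and symmetric homogenization. Distinct coordinates of an SR measure have nonpositive covariance [8].
- **(P2)** For an SR measure, the sizes of positive probability form an interval, and $\Pr(j\in X\mid |X|=i)$ is nondecreasing in $i$ on it [8, Theorem 4.19].
- **(P3)** The generating polynomial of a homogeneous SR measure is log-concave on the positive orthant (see [7]). Setting the shadow variables of $\mu_{sh}$ to $1$ gives, for every SR measure $\mu$ and all $z>0$,
$$\log g_\mu(z)\le\sum_jp_j(z_j-1).$$
- **(P4)** Let $\mu$ be $k$-homogeneous and SR, and let the kernel $\mathsf D$ drop $r<k$ uniformly chosen elements. Then $D(\nu\mathsf D\|\mu\mathsf D)\le(1-r/k)D(\nu\|\mu)$ for all $\nu$ [11, Lemma 11, iterated].
- **(P5)** For such $\mu$, the down-up walk is within distance $\delta$ of $\mu$ after $O(k\log(k/\delta))$ steps from any set in the support [4, Theorem 1].

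### 2.1 A recursive sampler for general SR measures

Fix a sufficiently large absolute constant $C_0$. The following parameters stay the same throughout the recursion:

$$m=\lceil C_0\Lambda\rceil,\quad H=m^2,\quad d=|S_0|+1,\quad K=4(d+m),\quad \gamma=\big\lceil e^{\sqrt{\log N\log m}}\big\rceil,\quad b=m^5\gamma .$$

The sampler is built from four operations on an SR measure $\mu$ with ground set $W$ of size $n\le N$.

*Links.* Condition $\mu_{sh}$ on containing $n-r$ given elements, and let $U$ consist of those that lie in $W$. Then $r+|U|$ shadows remain free. Counting their choices shows that $A=X\setminus U$ has law

$$\mu^{U,r}(A)\propto\mu(U\cup A)\,\omega_{r+|U|}(|U|+|A|),\qquad \omega_k(i)=\binom ki\Big/\binom ni .\tag{2.1}$$

We regard this as a measure on subsets of $W$ that vanishes on sets meeting $U$. It is SR by (P1), and its sets have at most $r$ elements. Note that $\omega_k$ is nonincreasing for $k\le n$.

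*Seeds.* For $n\ge K$, define

$$\mu'(S)\propto\mu_{-H}(S)\,\psi(|S|),\qquad \psi(i)=(2n/K)^i\,\omega_K(i).$$

This is the link with $U=\emptyset$ and $r=K$ of $\mu_{-H+\log(2n/K)}$. So it is the projection of a $K$-homogeneous SR measure on $n+K$ elements. The routine $\mathrm{Seed}(\mu,S)$ first passes once through $S$, deleting $j$ from the current set whenever this does not lower its $\mu_{-H}$-weight. It pads the result with shadows, runs the down-up walk on the homogeneous measure to accuracy $e^{-m}$, and returns the part in $W$.

*Pools.* Let $q\in[1/N,1]^W$. One step of the *pool chain* from $S$ forms a pool $R\supseteq S$ by including each $j\notin S$ independently with probability $q_j$. It then draws the next state from the SR measure on subsets of $R$ with weights

$$\mu(A)\prod_{j\in A}q_j^{-1},\qquad A\subseteq R.\tag{2.2}$$

*Estimates.* For $S$ in the support, let

$$Y_j(\tau,S)=\frac{e^\tau\mu(S+j)}{e^\tau\mu(S+j)+\mu(S-j)}.$$

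This is the probability under $\mu_\tau$ that $j$ is present, given the other coordinates. All $n$ values together cost $n+1$ queries. For $t\in(-H,0]$, draw $8H$ independent pairs $(\tau,S)$, with $\tau$ uniform on $[-H,t]$ and $S\sim\mu_\tau$. Let $Z_j$ be the sum of $Y_j(\tau,S)$ over these pairs. The *estimate* $\hat Z(t)$ is the coordinatewise median of $18m+1$ independent copies of the vector $Z$.

> **Algorithm 1.** $\mathrm{Sample}(\mu,S)$, where $\mu(S)>0$
>
> 1. If $n\le bK$, pad $S$ with shadows, run the down-up walk on $\mu_{sh}$ to accuracy $e^{-m}$, and return the part in $W$.
> 2. Set $r=\lceil n/b\rceil$ and $S\leftarrow\mathrm{Seed}(\mu,S)$.
> 3. Repeat $3mb$ times:
>    - Pad $S$ to size $n$ with uniform shadows and drop $r$ uniformly chosen elements. Let $U$ be what remains of $S$.
>    - Set $S\leftarrow U\cup\mathrm{Link}(\mu^{U,r},S\setminus U)$.
> 4. Return $S$.

> **Algorithm 2.** $\mathrm{Link}(\rho,S)$
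>
> 1. Set $B\leftarrow\mathrm{Seed}(\rho,S)$.
> 2. Run $\mathrm{Seed}(\rho,S)$ independently $mb^2$ more times. Let $u_j$ be $2/b$ plus the fraction of outputs containing $j$. Set $v\leftarrow u$.
> 3. For $t=-H+1,\dots,0$: compute the estimate $\hat Z(t)$ for $\rho$, using $\mathrm{Draw}(\tau)$ for each sample from $\rho_\tau$, and then set $v\leftarrow2u+\hat Z(t)$.
> 4. Return $\mathrm{Draw}(0)$.
>
> Here $\mathrm{Draw}(\tau)$ runs $3m^2$ steps of the pool chain for $\rho_\tau$ from $B$, with $q_j=\min\{1,60m^2v_j\}$. A step with $|R|>n/\gamma$ is skipped. Any other step draws from (2.2) by calling $\mathrm{Sample}$ on the ground set $R$, started at the current state.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\pi$ be an SR measure on $N\ge2$ elements, let $\pi(S_0)>0$ and $0<\varepsilon<1$, and define $\Lambda$ by (1.2). Then the output of $\mathrm{Sample}(\pi,S_0)$ is within total variation distance $\varepsilon$ of $\pi$, and every execution makes at most*

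$$(|S_0|+1)\,N\,\Lambda^{C}\exp\big(C\sqrt{\log N\log\Lambda}\big)\tag{2.3}$$

*queries.*

The idea is as follows, ignoring powers of $m$. Algorithm 1 reduces a problem of size $n$ to $b$ links whose samples have size at most $n/b$. Given upper bounds on the marginals of a link, the pool chain shrinks its ground set to size $n/b$ as well. The total size of the subproblems then remains $n$.

The difficulty is that each link has its own marginals, whose average is about $1/b$ or less. Estimating them by frequencies would take $b$ samples per link. That would give $b^2$ subproblems of size $n/b$ and restore the quadratic cost. The estimate $\hat Z$ uses a number of samples that does not depend on $b$.

**Proof.** Let $\mu$ be SR, and put $c_{ij}=-\mathrm{Cov}(X_i,X_j)\ge0$ for $i\ne j$. Under $\mu_{sh}$, the variable $X_j$ is nonpositively correlated with every shadow, and the number of shadows present is $n-|X|$. Hence

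$$\mathrm{Cov}(X_j,|X|)=\mathrm{Var}(X_j)-\sum_{i\ne j}c_{ij}\ \ge\ 0.\tag{2.4}$$

The derivative of an expectation with respect to $\log z_i$ is a covariance with $X_i$. We therefore have the following monotonicity.

**(M)** Raising the field at $i$, or conditioning on $i\in X$, cannot decrease $\mathbb E|X|$ and cannot increase $p_j$ for $j\ne i$. The reverse holds for lowering the field or conditioning on $i\notin X$. Moreover, $0\le p_j'(t)\le p_j(t)$.

We first analyze the estimate.

**Claim 1.** *Let $\mu$ be SR and $t\in(-H,0]$. For each $j$, with probability at least $1-2e^{-m}$,*

$$p_j(t)\le2p_j(-H)+\hat Z_j(t)\qquad\text{and}\qquad \hat Z_j(t)\le24H\,p_j(t).$$

*Proof.* For $i\ne j$, the function $\mathbb E[X_j\mid X_i]$ is nonincreasing in $X_i$, while $\mathbb E[|X|\mid X_i]$ is nondecreasing. By the law of total covariance,

$$\mathrm{Cov}(X_j,|X|)\le\mathbb E\,\mathrm{Cov}(X_j,|X|\mid X_i).$$

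The conditional measures are again SR, so we may repeat this for every $i\ne j$. Thus every SR measure satisfies

$$\mathrm{Cov}(X_j,|X|)\le\mathbb E\,\mathrm{Var}(X_j\mid X-j).\tag{2.5}$$

Fix $w>0$, and write $p=p_j(\tau)$ and $Y=Y_j(\tau,X)$ with $X\sim\mu_\tau$. We apply (2.5) to $\mu_\tau$ with an additional field $1+w$ at $j$. Under this measure:

- the marginal of $j$ is $(1+w)p/(1+wp)$, and its derivative in $\tau$ is the left side of (2.5);
- the law of $X-j$ has density $(1+wY)/(1+wp)$ with respect to its law under $\mu_\tau$;
- the conditional variance of $X_j$ is $(1+w)Y(1-Y)/(1+wY)^2$.

So (2.5) reads

$$\frac{(1+w)p'}{(1+wp)^2}\le\frac{1+w}{1+wp}\,\mathbb E\,\frac{Y(1-Y)}{1+wY}.$$

Using $e^{-x}\le1/(1+x)$, we obtain

$$\frac{d}{d\tau}\log(1+wp_j(\tau))\le\mathbb E\,\frac{wY}{1+wY}\le1-\mathbb E\,e^{-wY}.$$

Average this over $\tau\in[-H,t]$, an interval of length at most $H$. By $1-x\le e^{-x}$ and the independence of the $8H$ pairs,

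$$\mathbb E\,e^{-wZ_j}\le\Big(\frac{1+wp_j(-H)}{1+wp_j(t)}\Big)^{8}.\tag{2.6}$$

The first assertion is trivial unless $p_j(t)>2p_j(-H)$. In that case, take $w=1/p_j(t)$ in (2.6). Markov's inequality gives

$$\Pr(Z_j<p_j(t))\le e\,(3/4)^8<1/3.$$

For the second assertion, $\mathbb EY=p_j(\tau)\le p_j(t)$, so $\Pr(Z_j>24Hp_j(t))\le1/3$. By Hoeffding's inequality, the median violates each bound with probability at most $e^{-2(18m+1)/36}\le e^{-m}$. ∎

The next claim is a version of the sparsification theorem of Anari, Liu and Vuong [5]. We follow their strategy: marginals stay small while the pool is formed, and small marginals limit the loss of entropy. We give a continuous-time argument in the style of [10], because we need non-homogeneous measures and explicit dependence on the start and the accuracy.

**Claim 2.** *Let $\mu$ be SR on at most $N$ elements, and let $q\in[1/N,1]^W$ satisfy $q_j\ge\min\{1,20m^2p_j\}$. If $\log(1/\mu(B))\le e^m$, then $3m^2$ steps of the pool chain from $B$ give a law within $O(m^2Ne^{-m})$ of $\mu$.*

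*Proof.* Put $T=\log N$ and $\eta=1/(20m^2)$. We form the pool over times $s\in[0,T]$, starting with $R_0=W$. At time $s<T$, call $j\in R_s$ *active* if $s\ge T+\log q_j$. Each active element outside the current state is deleted at rate $1$. Then $R_T$ has the law of the pool.

Let $a_j(s)=\max\{0,s-T-\log q_j\}$. If the current state has prior $\mu$, its posterior given the deletions up to time $s$ is the SR measure

$$\mu^{(s)}(A)\propto\mu(A)\,\mathbf 1\{A\subseteq R_s\}\prod_{j\in A}e^{a_j(s)}.$$

At time $T$ this is (2.2). Let $P_j=P_j(s)$ denote its marginals. Let $\sigma$ be the first time at which some $j$ with $q_j<1$ has $P_je^{-a_j}\ge e\eta q_j$, with $\sigma=T$ if there is no such time. Before $\sigma$, every active element $i$ satisfies

$$P_i\le\beta_s:=e\eta\,e^{s-T}.\tag{2.7}$$

*Early stopping is unlikely.* Fix any current state in the support, and an element $j$ with $q_j<1$. Let $G_s=(P_je^{-a_j})^m$. Once $G$ is zero it stays zero, so suppose $P_j>0$. For active $i\ne j$, put $x_i=c_{ij}/P_j$, with covariances taken under $\mu^{(s)}$. Then $0\le x_i\le P_i\le\beta_s$, and $\sum_ix_i\le1$ by (2.4).

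Between deletions, $P_j'$ is the sum of $\mathrm{Cov}(X_j,X_i)$ over all active $i$. The term $i=j$, if present, is at most $a_j'P_j$. Hence $G'\le-mG\sum_ix_i$.

Deleting $j$ sets $G$ to zero. Deleting $i\ne j$ multiplies $G$ by $(1+y_i)^m$, where $y_i=x_i/(1-P_i)$. We have $my_i\le1$, $y_i-x_i\le2\beta_sx_i$ and $y_i^2\le4\beta_sx_i$. Therefore

$$(1+y_i)^m-1-mx_i\le m(y_i-x_i)+m^2y_i^2\le6m^2\beta_sx_i.$$

Each deletion has rate at most $1$, so before $\sigma$ the drift of $G$ is at most $6m^2\beta_sG$. Since $\int_0^T6m^2\beta_s\,ds\le6e/20<1$, optional stopping gives $\mathbb EG_\sigma\le eG_0\le e(\eta q_j)^m$. Markov's inequality and a union bound now give, from every current state,

$$\Pr(\sigma<T)\le Ne^{1-m}.\tag{2.8}$$

*The stopped chain contracts entropy.* Let $\mathsf P$ be the kernel that runs the deletions until $\sigma$ and then draws from $\mu^{(\sigma)}$. It preserves $\mu$. Put $\phi(x,y)=x\log(x/y)-x+y$. We need two inequalities for this function.

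First, let $\rho$ be SR with marginals $P_i$, and let $\nu\ll\rho$ have marginals $Q_i$. The variational formula for relative entropy gives $D(\nu\|\rho)\ge\sum_iQ_i\log z_i-\log g_\rho(z)$. Applying (P3) and optimizing over $z$ yields the entropic independence inequality (cf. [3])

$$\sum_i\phi(Q_i,P_i)\le D(\nu\|\rho).\tag{2.9}$$

Second, for $x\in[0,1]$ and $0<y<1/e$,

$$\phi(1-x,1-y)\le\frac{(x-y)^2}{1-y}\le\frac{\phi(x,y)}{\log(1/y)-1}.\tag{2.10}$$

The first step uses $\log a\le a-1$. For the second, note that $\phi(x,y)/(x-y)^2=\int_0^1\frac{1-\theta}{y+\theta(x-y)}\,d\theta$ decreases in $x$. It is therefore at least $\phi(1,y)/(1-y)^2$.

Now let $\nu=f\mu$ be a probability measure. By continuity we may assume $f>0$. Run the deletions with the current state drawn from $\mu$. Put $M_s=\mu^{(s)}(f)$, let $Q_i$ be the marginals of $\nu^{(s)}=f\mu^{(s)}/M_s$, and define

$$\mathcal E_s=\mu^{(s)}(f\log f)-M_s\log M_s=M_s\,D(\nu^{(s)}\|\mu^{(s)}).$$

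In the filtration of the deletions, $M_s$ and $\mu^{(s)}(f\log f)$ are bounded martingales. An active $i$ is deleted at rate $1-P_i$, and its deletion multiplies $M_s$ by $(1-Q_i)/(1-P_i)$. The drift of $M_s\log M_s$ before $\sigma$ is thus

$$M_s\sum_{i\text{ active}}\phi(1-Q_i,1-P_i)\le\frac{\mathcal E_s}{\log(1/\beta_s)-1}\le\frac{\mathcal E_s}{T-s+1},$$

by (2.7), (2.9), (2.10) and $\eta\le e^{-3}$. So $\mathcal E_s/(T-s+1)$, stopped at $\sigma$, is a submartingale. It follows that $\mathbb E\mathcal E_\sigma\ge\mathcal E_0/(T+1)\ge\mathcal E_0/m$.

The variable $M_\sigma$ is the likelihood ratio of the stopped observation under the priors $\nu$ and $\mu$. By data processing,

$$D(\nu\mathsf P\|\mu)\le\mathbb E[M_\sigma\log M_\sigma]=\mathcal E_0-\mathbb E\mathcal E_\sigma\le(1-1/m)\,D(\nu\|\mu).$$

After $3m^2$ steps of $\mathsf P$ from $B$, the relative entropy is at most $e^{-2m}$. By Pinsker's inequality the distance to $\mu$ is at most $e^{-m}$. By (2.8), the pool chain can be coupled to agree with these steps except with probability $3m^2Ne^{1-m}$. ∎

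Call $\mu$ *$h$-tame* if $\mathbb E_{\mu_{-h}}|X|\le d$. By (M), this property persists when $h$ increases. Call a set $B$ *warm* for $\mu$ if $\log(1/\mu_t(B))\le e^m$ for all $t\in[-H,0]$.

**Claim 3.** *Let $\mu$ be an $H$-tame SR measure with $K\le n\le N$, and let $\mu(S)>0$. Then $\mathrm{Seed}(\mu,S)$ is well defined and makes $O(nKm)$ queries. Its output $B$ lies in the support, is warm with probability at least $1-2e^{-m}$, and satisfies $\Pr(j\in B)\ge p_j(-H)-2e^{-m}$ for all $j$.*

*Proof.* Let $X\sim\mu_{-H}$. Let $B_0$ be the result of the deletion pass, which has positive weight. Suppose $j\in B_0$ was inspected when the current set was $S'\supseteq B_0$. Since $j$ was kept, (M) gives

$$\Pr(j\in X\mid X\subseteq B_0)\ge\Pr(j\in X\mid X\subseteq S')\ge\Pr(j\in X\mid X-j=S'-j)>\tfrac12 .$$

Thus $|B_0|/2\le\mathbb E[|X|\mid X\subseteq B_0]\le d$. So $|B_0|\le K$, the measure $\mu'$ is well defined, and the walk starts in its support. The query bound follows from (P5).

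For $i<K$, the ratio $\psi(i+1)/\psi(i)=\frac{2n(K-i)}{K(n-i)}$ is at most $2$. For $i\le K/2$ it is at least $1$. Also, (P3) at $z=(2,\dots,2)$ gives

$$\Pr(|X|>K/2)\le2^{-K/2}e^{d}\le e^{-m}.$$

Since $\psi$ is nondecreasing up to $K/2$, the size under $\mu'$ stochastically dominates $|X|$ conditioned on $|X|\le K/2$. The measures $\mu'$ and $\mu_{-H}$ agree conditionally on the size. By (P2), the marginal of $j$ under $\mu'$ is therefore at least

$$\Pr(j\in X\mid|X|\le K/2)\ge p_j(-H)-e^{-m}.$$

An exact sample $B$ from $\mu'$ has $\mu'(B)\ge e^{-m}2^{-n}$ with probability at least $1-e^{-m}$. We have $\psi\le2^n$ and $\mathbb E\psi(|X|)\ge1/2$. So, for such $B$ and all $t\in[-H,0]$,

$$\mu_t(B)\ge e^{-Hn}\mu_{-H}(B)\ge e^{-Hn}2^{-n-1}\mu'(B)\ge e^{-Hn-m}2^{-2n-1}\ge\exp(-e^m).$$

The last step holds for large $C_0$, since $n\le e^{m/C_0}$. The error of the walk adds $e^{-m}$ to each probability bound. ∎

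**Claim 4.** *Every call to $\mathrm{Sample}$ or $\mathrm{Link}$ receives an $H$-tame SR measure and a set in its support. Each weight it evaluates costs at most one query to $\pi$.*

*Proof.* Put $h_0=\log(N\kappa)$. Under $\pi_{-h_0}$, (M) gives

$$\mathbb E|X|\le\mathbb E[|X|\mid S_0\subseteq X]\le|S_0|+\sum_{j\notin S_0}\Pr(j\in X\mid X-j=S_0)\le|S_0|+Ne^{-h_0}\kappa=d.$$

So $\pi$ is $h_0$-tame.

A link of an $h$-tame measure is $h$-tame. Indeed, conditioning on $U\subseteq X$ cannot increase $\mathbb E|X\setminus U|$, by (M). Nor can reweighting by the nonincreasing function of the size in (2.1).

Passing from $\rho$ to $\rho_\tau$ with $\tau\le0$, and restricting to a pool, also preserve $h$-tameness by (M). The fields in (2.2) are at most $N$, because $v_j\ge2/b>1/N$ whenever $\mathrm{Link}$ is called. A measure at recursion depth $i$ is therefore $(h_0+i\log N)$-tame. Ground sets shrink by a factor of at least $\gamma\ge2$ at each level, so $i\le\log_2N$ and $h_0+i\log N\le H$.

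All routines move within the support, whether or not their estimates are accurate. Every nonzero weight is a weight of $\pi$ times a known factor. ∎

**Claim 5.** *Consider one call $\mathrm{Sample}(\mu,S)$, and replace the recursive calls that it makes through $\mathrm{Draw}$ by exact samplers. Its output is then within $\delta=O(m^8N^2e^{-m})$ of $\mu$.*

*Proof.* The case $n\le bK$ is (P5). Otherwise, consider a call to $\mathrm{Link}$, and let $p_j(t)$ refer to its measure $\rho$. All sets in the support of $\rho$ have size at most $r$. Hence $\sum_jp_j(t)\le r$ and $\sum_ju_j\le r+2n/b\le3r$.

Note that $2e^{-m}\le1/b$. By Claim 3 and Hoeffding's inequality, except with probability $O(Ne^{-m})$, the set $B$ is warm and $u_j\ge p_j(-H)$ for all $j$. We assume this, and show that with high probability each iteration $t$ begins with

$$v_j\ge p_j(t-1)\ \text{ for all }j,\qquad \sum_jv_j\le30m^2r.\tag{2.11}$$

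This holds at the first iteration. Given (2.11), (M) implies $p_j(\tau)\le3v_j$ for all $\tau\le t$. So Claim 2 applies to each $\mathrm{Draw}(\tau)$.

Moreover, $\sum_jq_j\le1800m^4r$. By the Chernoff bound, except with probability $e^{-m}$, a pool has size at most

$$r+3600m^4r\le m^5n/b=n/\gamma,$$

and its step is not skipped. Conditionally on the past, each $\mathrm{Draw}(\tau)$ can thus be coupled with a fresh exact sample, with failure probability $O(m^2Ne^{-m})$.

With exact samples, Claim 1 shows that the new vector satisfies $v_j\ge p_j(t)$ for all $j$ and $\sum_jv_j\le6r+24Hr\le30m^2r$, except with probability $2Ne^{-m}$. This continues the induction and also covers the final draw.

A call to $\mathrm{Link}$ makes $O(mH^2)=O(m^5)$ draws, so its error is $O(m^7Ne^{-m})$. There are $3mb\le3mN$ such calls. If they were exact, each round of Algorithm 1 would pad the state, drop $r$ elements, resample them under $\mu_{sh}$, and project to $W$. Padding preserves relative entropy. By (P4) and data processing, a round multiplies the relative entropy to $\mu$ by at most $1-1/b$. From a warm seed, $3mb$ rounds reduce it to $e^{-2m}$. Pinsker's inequality and Claim 3 finish the proof. ∎

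It remains to sum over the recursion. A call to $\mathrm{Sample}$ makes at most

$$3mb\cdot O(m^5)\cdot3m^2\le m^9b=m^{14}\gamma$$

recursive calls. Depth $i$ therefore has at most $(m^{14}\gamma)^i$ calls, each on at most $N/\gamma^i$ elements. A call recurses only if its size exceeds $bK\ge\gamma$. So every depth that occurs satisfies $\gamma^i\le N$, and hence

$$m^i\le e^{\sqrt{\log N\log m}}\le\sqrt{Nm}.$$

The sum of $(m^{14}\gamma)^i$ over these depths is at most $2N(Nm)^7$.

Let $\varepsilon_i$ be the largest error of a call at depth $i$. Coupling its recursive calls with exact samplers, one at a time, gives $\varepsilon_i\le\delta+m^{14}\gamma\,\varepsilon_{i+1}$. Thus

$$\varepsilon_0\le2N(Nm)^7\delta=O(N^{10}m^{15}e^{-m}),$$

which is at most $\varepsilon$ for large $C_0$.

Apart from its recursive calls, a call of size $n$ makes $O(n^2m)=O(nbKm)$ queries in the base case. Otherwise it makes $O(m^2b^3)$ calls to $\mathrm{Seed}$ and evaluates $O(m^6b)$ vectors $Y$. In both cases the cost is $O(b^3m^6Kn)$. The total is therefore

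$$O\Big(b^3m^6KN\sum_im^{14i}\Big)\le dN\,m^{O(1)}e^{17\sqrt{\log N\log m}}.$$

Since $m=O(\Lambda)$, this proves (2.3). ∎

**Remarks.** For every fixed $\theta\in(0,1)$, the bound (2.3) is at most $(|S_0|+1)N^{1+\theta}\Lambda^{O(1/\theta)}$. It does not involve $\pi(S_0)$. If $|S_0|>N/2$, one can apply the theorem to the complement of the random set, with $\kappa$ defined by deletions.

The theorem counts queries. It does not claim a better arithmetic running time than linear-algebraic DPP samplers that read the whole kernel. It also gives no gain over [4] when $\log\kappa$ is of order $N$. We do not know whether subquadratically many queries suffice for all SR measures with $\pi(\emptyset)>0$, independently of $\kappa$.

## 3 Applications and Lower Bounds

We first specialize Theorem 1 to DPPs. The $k$-DPP of $L$ is its $L$-ensemble conditioned on having size $k$.

**Corollary 2.** *Let $L$ be a positive semidefinite $N\times N$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and suppose that $\log(1/\varepsilon)\le N^{o(1)}$.*

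1. *If $\max_jL_{jj}\le\exp(N^{o(1)})$, the $L$-ensemble can be sampled to accuracy $\varepsilon$ from $N^{1+o(1)}$ principal minors of $L$.*
2. *The same holds for the $k$-DPP, for any $k\ge1$, given a number $0<\ell\le\lambda_k$ with $\lambda_1/\ell\le\exp(N^{o(1)})$.*

*Proof.* For the first part, take $S_0=\emptyset$.

For the second, let $\zeta=2N^2/(\varepsilon\ell)$ and $\pi(S)\propto\zeta^{|S|}\omega_k(|S|)\det L_S$, with $n=N$ in the definition of $\omega_k$. This is a link (2.1) of the $\zeta L$-ensemble, so it is SR. It charges the empty set and has $\kappa\le\zeta\lambda_1$.

Its mass at size $i$ is proportional to $\zeta^i\omega_k(i)e_i$, where $e_i$ is the $i$th elementary symmetric polynomial of the eigenvalues. Every set of $i-1$ indices misses one of the first $i$, so $ie_i\ge\lambda_ie_{i-1}$. Also $\omega_k(i-1)\le N\omega_k(i)$ for $1\le i\le k$. The mass at size $i-1$ is therefore at most $\varepsilon/2$ times the mass at size $i$. Summing over $i\le k$ shows that $\pi$ is within $\varepsilon/2$ of the $k$-DPP. Apply Theorem 1 with accuracy $\varepsilon/2$. ∎

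For example, let half the eigenvalues of $L$ equal $N^{10}$ and the others $N^{-10}$. This sharpens the step spectrum used in the experiments of [14]. Samples have size about $N/2$ and $\kappa\ge N^{10}/2$, so all the earlier query bounds in Section 2 are at least quadratic. Corollary 2 gives $N^{1+o(1)}$.

Next, we show that the leading factor in Theorem 1 cannot be improved.

**Proposition 3.** *Let $|S_0|=k\le N/2$. Suppose an algorithm makes at most $Q$ queries and samples to accuracy $1/4$ from every SR measure with $\pi(S_0)>0$ and $\kappa=1$. Then $Q\ge(k+1)N/16-1$.*

*Proof.* If $k\ge1$, let $\mathcal F$ consist of the sets $S_0-i+j$ with $i\in S_0$ and $j\notin S_0$. If $k=0$, let it consist of the singletons. In both cases $|\mathcal F|\ge(k+1)N/4$.

For $S_1\in\mathcal F$, give weight $1$ to $S_0$ and $S_1$, and weight $0$ to all other sets. The generating polynomial is a monomial times $z_i+z_j$ or $1+z_j$. So the measure is SR, and $\kappa=1$.

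Choose $S_1$ uniformly. Until $S_1$ is queried, the answers do not depend on it. The probability that it is among the queries or is the output is thus at most $(Q+1)/|\mathcal F|$. The algorithm must output $S_1$ with probability at least $1/4$, which gives the bound. ∎

Finally, no sharper analysis of the chain in [14] could give Theorem 1. Take the rank-one $L$-ensemble with $g_\pi\propto1+Nz_1+3Nz_2$, for which $\kappa=3N$. From the empty set, that chain enters $\{1\}$ and $\{2\}$ with equal probability. It leaves either set with probability at most $1/N^2$ per step. After $t$ steps it is at $\{2\}$ with probability at most $1/2+t/N^2$, whereas $\pi(\{2\})\to3/4$. So it needs $\Omega(N^2)$ steps to reach accuracy $1/10$.
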